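# The Limits of Accuracy of Matérn Stochastic Kriging with Rounded Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic kriging emulator gains accuracy as data accumulate, but eventually its covariance matrix, stored with unit roundoff $\delta$, stops being positive definite. We ask how much accuracy any design can reach before this happens. The setting is a Matérn covariance of smoothness $\nu>1$ on $[0,1]^d$, with its inflection point at a distance less than one. Covariances are rounded to floating point and other arithmetic is exact. Runs and nuggets are unrestricted, and the stored matrix must be positive definite for every value of the process variance. We determine the smallest nominal plus numeric mean squared error up to constant factors, except when $d=2$ and $\nu>9/2$. It is smaller, by a power of $\delta$, than the error of any design covered by the numeric error bounds of Wang and Haaland. Regular grids attain the optimal order when $d\ge3$, when $d=2$ and $\nu\le 9/2$, and when $d=1$ and $\nu\le3/2$. When $d=1$ and $\nu>3/2$, the optimal order $\delta^{6\nu/(4\nu+3)}$ is attained by a clustered design, and quasi-uniform designs with a common nugget lose a power of $\delta$.

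## 1 Introduction

Costly random simulations are often replaced by a stochastic kriging emulator (Ankenman et al., 2010). Its accuracy depends on where the simulation is run, how often each run is repeated, and the precision of the computer. Wang and Haaland (2017) bound these contributions separately. They find that the resulting design requirements conflict only weakly, and they recommend space-filling locations together with replication.

Their two numeric error bounds, Theorems 4.1 and 6.1, assume that the covariance matrix has condition number below $1/\delta$. Haaland and Qian (2011) and Haaland et al. (2018) take the same approach to deterministic experiments. Standard rules for choosing a nugget also cap the condition number (Ranjan et al., 2011; Marchildon, 2026). Such a cap limits accuracy, as is familiar from the uncertainty relation of Schaback (1995). For a Matérn covariance, the mean squared error cannot fall below order $\delta^{2\nu/(2\nu+d)}$.

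A condition number guards against every perturbation of a given size, whereas rounding produces one particular perturbation. Its effect has been studied experimentally. Maddox et al. (2022) examine kernel matrices in half precision, and Scott (2026) attributes the Cholesky failures in his experiments mostly to rounding of the kernel entries. Probabilistic analyses (Higham and Mary, 2019) improve on worst-case bounds by modeling rounding errors as random. To our knowledge, no earlier work identifies the best accuracy over all designs under actual rounding.

Here we bound the nominal error from below for every design whose rounded matrix is positive definite at all values of the process variance. We also construct designs that match the bound, except for very smooth processes in the plane. The exponents are set by two features that the condition number does not record: the inflection point of the covariance, and the change in floating point spacing at powers of two.

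Several tools are borrowed. Fourier analysis of rounding error, and the link between its spectrum and the slope of the signal, come from quantization theory (Bennett, 1948; Claasen and Jongepier, 1981). Our thin test sets are versions of Knapp's example (see Stein, 1993), and identity (A.4) is a form of Sheppard's correction. The planar arguments adapt the Fourier method and the lattice example of Falconer (1985) for distance sets.

Section 2 states the problem and Section 3 gives the answer. Sections 4 and 5 present the lower and upper bounds, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Stochastic Kriging Model

Outputs $y(x)=f(x)+\epsilon(x)$ are observed on $\Omega=[0,1]^d$. The noise is centered Gaussian and independent across runs, with variance $s\tau^2(x)$, where $\tau$ is bounded and may vanish. The target $f$ is an independent centered Gaussian process with covariance $s\Psi$, where
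$$\Psi(x,y)=\Phi(x-y)=\varphi(|x-y|),\qquad \varphi(r)=c_\nu(\theta r)^\nu K_\nu(\theta r),\qquad\varphi(0)=1 .$$

For $\nu>1$ we have $\varphi''(0)<0$. On bounded intervals, $-\varphi'(r)\asymp r$ and $|\varphi^{(j)}(r)|\le C_jr^{2-j}$ for $j\ge1$. Bessel's equation gives
$$(r^{1-2\nu}\varphi'')'=r^{1-2\nu}\varphi'(r)\{\theta^2-(2\nu-1)r^{-2}\}.$$
Thus $r^{1-2\nu}\varphi''$ rises from negative values to a maximum and then falls to zero. It follows that $\varphi''$ has exactly one zero $r_*$, and that $\varphi'''(r_*)\ne0$. For example, $r_*=1/\theta$ when $\nu=3/2$.

**Assumption 2.1.** $\nu>1$ and $r_*<1$.

This assumption is in force throughout. Constants may depend on $d$, $\nu$ and $\theta$, but not on the design or the precision.

A *design* consists of distinct locations $X=(x_1,\dots,x_n)$, replication numbers $k_i$, and nuggets $\gamma_i\ge\tau^2(x_i)/k_i$. Any excess in $\gamma_i$ is added for stability. With $\Gamma={\rm diag}(\gamma_i)$ and the vector $\bar Y$ of averaged outputs, the emulator is
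$$\hat f(x)=\Psi(x,X)A^{-1}\bar Y,\qquad A=\Psi(X,X)+\Gamma .$$

The reproducing kernel Hilbert space $\mathcal H$ of $\Psi$ is $H^{\nu+d/2}(\mathbb R^d)$. Let $\mathcal P$ be the polynomials of degree less than $\lceil\nu+d/2\rceil$. We use the Bramble–Hilbert lemma (Dupont and Scott, 1980) together with Sobolev embedding. For $g\in\mathcal H$ and a cube $Q$ of side $\ell\le 1$, some $q\in\mathcal P$ satisfies
$$\sup_Q\big(|g-q|+\ell\,|\nabla(g-q)|\big)\le C\ell^\nu|g|_{H^{\nu+d/2}(Q)}.\tag{1}$$
Over disjoint cubes, the squared seminorms sum to at most $C\|g\|_{\mathcal H}^2$.

### 2.2 Sources of Inaccuracy

Let ${\rm fl}$ round to the nearest binary number with a $p$-bit significand, and put $\delta=2^{-p}$. On $[2^{j-1},2^j]$ the spacing is $\Delta=2^j\delta$. Apart from ties,
$${\rm fl}(y)-y=\Delta\, b(y/\Delta),\qquad b(u)=\sum_{l\ne0}c_l\,e(lu),\qquad c_l=\frac{(-1)^l}{2\pi il},\tag{2}$$
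where $e(u)=\exp(2\pi iu)$. The computed emulator rounds each covariance and is otherwise exact:
$$\tilde f_s(x)={\rm fl}(s\Psi(x,X))\,{\rm fl}(sA)^{-1}\bar Y .$$

The process variance $s$ is unknown when the design is chosen, and it changes with the units of the output. We call a design *admissible* if ${\rm fl}(sA)$ is positive definite for every $s>0$. Since ${\rm fl}(2y)=2\,{\rm fl}(y)$, it is enough to consider $s\in[1,2]$.

Both emulators are linear in $\bar Y$, so we rescale the data to give $f$ unit variance and keep $s$ only in the rounding. Following the decomposition of Wang and Haaland (2017), the nominal error and the nominal plus numeric error are
$$\mathcal N=\mathbb E\|f-\hat f\|^2_{L_2(\Omega)},\qquad \mathcal E=\mathcal N+\sup_s\mathbb E\|\hat f-\tilde f_s\|^2_{L_2(\Omega)} .$$

Fix $\Lambda\ge\sqrt d$. We call a design *space-filling* if its nuggets are equal and its fill distance is at most $\Lambda$ times its smallest interpoint distance. Constants concerning such designs may depend on $\Lambda$.

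## 3 Attainable Accuracy

Let $\mathcal E^*(\delta)$ be the infimum of $\mathcal E$ over admissible designs. Let $\mathcal E^{\rm sf}(\delta)$ be the infimum over admissible space-filling designs. Put
$$\kappa_0=\frac{3d+5}{6}\cdot\frac{2\nu}{2\nu+d}.$$

**Theorem 3.1.** *Under Assumption 2.1, as $\delta\to0$, we have $\mathcal E^*(\delta)\asymp\delta^\kappa$ in the following cases:*
$$\kappa=\begin{cases}\kappa_0,& d=1,\ \nu\le 3/2,\\[2pt] 6\nu/(4\nu+3),& d=1,\ \nu\ge3/2,\\[2pt] \kappa_0,& d=2,\ \nu\le 9/2,\\[2pt] \min\{\kappa_0,\ 8\nu/(4\nu+d+1)\},& d\ge3.\end{cases}$$
*For $d=2$ and $\nu>9/2$,*
$$c\,\delta^{4\nu/(2\nu+3)}\le\mathcal E^*(\delta)\le C\,\delta^{\max\{\kappa_0,\ 4\nu/(2\nu+5)\}}.$$
*Moreover, $\mathcal E^{\rm sf}(\delta)\asymp\delta^{\kappa_0}$ for $d\le2$, and $\mathcal E^{\rm sf}(\delta)\asymp\delta^\kappa$ for $d\ge3$. All the lower bounds hold for the nominal error alone.*

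For comparison, here is the limit imposed by Assumption 4.1 of Wang and Haaland (2017).

**Proposition 3.1.** *If $A$ has condition number below $1/\delta$, then $\mathcal N\ge c\,\delta^{2\nu/(2\nu+d)}$.*

For the common choice $\nu=5/2$, the exponents of $\delta$ are as follows. A larger exponent means a smaller error.

| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| Condition number below $1/\delta$ (at best) | $5/6$ | $5/7$ | $5/8$ |
| Best admissible space-filling design | $10/9$ | $55/42$ | $10/7$ |
| Best admissible design | $15/13$ | $55/42$ | $10/7$ |

**Remark.** Space-filling designs lose a power of $\delta$ when $d=1$ and $\nu>3/2$, and when $d=2$ and $\nu>31/2$. In three or more dimensions they always attain the optimal order.

## 4 Nominal Error

To reach nominal error of order $h^{2\nu}$, a design must supply precision $\sum 1/\gamma_i$ of order $I=h^{-2\nu-d}$ per unit volume in most cubes of side $h$. Admissibility limits $I$, however the points are arranged within those cubes.

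**Theorem 4.1.** *There are constants $\varepsilon,C>0$ and an integer $L$ with the following property. Let $\delta^{1/2}\le h\le\varepsilon$, with $1/(Lh)$ an integer. If an admissible design has $\mathcal N\le\varepsilon h^{2\nu}$, then $I=h^{-2\nu-d}$ satisfies*

1. $I\le C\delta^{-1-d/2}\max(h,\delta^{1/3})^{1/2}$;
2. $I\le C\delta^{-2}\max(h,\delta^{1/6})$, *if* $d=2$;
3. $I\le C\delta^{-2}h^{-(d-1)/2}$, *if* $d\ge3$;
4. $I\le C\delta^{-(3d+5)/6}$, *if the design is space-filling.*

Near distance $r_*$ the covariance is almost linear. The rounding errors between two groups of points that far apart are therefore almost periodic, and they add coherently. This gives parts 1 and 4. Part 2 shows that a planar design can escape this effect only by concentrating heavily, which has its own cost. Part 3 comes from a bias of order $\delta^2$ where the covariance crosses a power of two.

## 5 Numeric Error

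The matching designs have one run at each location and a common nugget.

### 5.1 Example Designs

The first design is a fine regular grid. The second, for $d\le2$, avoids the distance $r_*$. For a large integer $j$, set
$$h=\frac{r_*}{j+1/2},\quad \eta=\frac h4\quad(d=1),\qquad\qquad h=\frac{r_*}{\sqrt{j+1/2}},\quad\eta=\frac{h^2}{24}\quad(d=2).\tag{3}$$
The locations are confined to the *clusters* $z+[0,\eta]^d$, where $z\in h\mathbb Z^d\cap[0,1-h]^d$. Any two points of the clusters satisfy
$$\big||x-y|-r_*\big|\ge\eta.\tag{4}$$
For $d=1$ this is immediate. For $d=2$, the number $|x-y|^2$ is within $6\eta=h^2/4$ of $h^2\mathbb Z$, while $r_*^2$ is at distance $h^2/2$ from that set.

**Theorem 5.1.** *There is a constant $C_1$ such that the following hold for small $h$.*

*(a) If $h^{2\nu+d}\ge C_1(\delta^{(3d+5)/6}+\delta^2h^{(d-1)/2})$, then some regular grid with a common nugget is admissible and has $\mathcal E\le Ch^{2\nu}$.*

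*(b) Let $d\le2$, and let $h,\eta$ be as in (3). If $h^{2\nu+d}\ge C_1(h/\eta)^d\eta^{-1/2}\delta^{1+d/2}$, then some design in the clusters is admissible and has $\mathcal E\le Ch^{2\nu}$.*

**Remark.** On an interval with $\nu>3/2$, the design in (b) has optimal order although it leaves three quarters of the input space empty.

## 6 Discussion

Under Assumption 2.1, rounded covariances support errors that are polynomially smaller than a condition number cap permits. For smooth processes on an interval, small separation distance is compatible with the optimal order and the space-filling recommendation is not.

The results have several limitations. The upper bounds assume exact linear algebra and do not control the number of runs. The lower bounds use the whole range of process variances, so they do not apply to a design tuned to one stored matrix. They concern the standard kriging system with a diagonal nugget, and not solvers that change basis or accept indefinite matrices. Regression functions and parameter estimation are not treated. Finally, our bounds do not match for $d=2$ and $\nu>9/2$, and the exponent there remains open.

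## Appendix

### A. Proof of Theorem 4.1

Partition $\Omega$ into cubes of side $h$.

**Lemma A.1.** *Suppose $A\succeq{\rm diag}(\gamma_i')$ with $\gamma_i'\ge0$. Call a cube $Q$ light if $\sum_{x_i\in Q}1/\gamma_i'<c_0h^{-2\nu}$. For a small constant $c_0$, we have $\mathcal N\ge ch^{2\nu}V$, where $V$ is the total volume of the light cubes.*

*Proof.* Fix a nonzero smooth function supported inside the unit cube, bounded by one and orthogonal to $\mathcal P$. Let $g_Q$ be its copy rescaled to $Q$. Disjointness of supports and interpolation between integer Sobolev norms give
$$\Big\|\sum a_Qg_Q\Big\|_{\mathcal H}^2\le Ch^{-2\nu}\sum a_Q^2 .$$
Hence $f$ is distributed as $ch^\nu\sum\xi_Qg_Q$, with independent standard normal $\xi_Q$, plus an independent centered process. By linearity,
$$\mathcal N\ge ch^{2\nu}\sum_Q\|g_Q-\hat g_Q\|^2_{L_2(\Omega)},\qquad \hat g_Q=\Psi(\cdot,X)A^{-1}g_Q(X).$$
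For a light cube, $\|\hat g_Q\|_{\mathcal H}^2\le g_Q(X)^TA^{-1}g_Q(X)\le c_0h^{-2\nu}$. By (1) and orthogonality, $|\int\hat g_Qg_Q|\le Cc_0^{1/2}h^d\le\frac12\int g_Q^2$. Thus each light cube contributes at least $ch^d$ to the sum. ∎

**Setup.** Apply the lemma with $\gamma_i'=\gamma_i$. Group the cubes into *blocks* of side $\ell=Lh$, and let $G$ be the union of the blocks that contain no light cube. Then $|G|\ge1-CL^d\varepsilon$. We choose $L$ large first, and then $\varepsilon$ small.

Choose finite weights $0\le\mu_i\le1/\gamma_i$, vanishing outside $G$, so that every cube in $G$ has total weight $m=c_0h^{-2\nu}$. Regard these weights as a measure $\mu$. For a matrix $M$, write
$$M[u,v]=\sum_{i,j}\mu_i\mu_j\overline{u(x_i)}M_{ij}v(x_j).$$

Let $\Pi$ be the orthogonal projection in $L_2(\mu)$ onto functions that lie in $\mathcal P$ on each block. Rescale a block to the unit cube and normalize its mass. Integrals of Lipschitz functions then differ from Lebesgue integrals by $O(1/L)$. In particular, the Gram matrix of an orthonormal basis of $\mathcal P$ is within $O(1/L)$ of the identity. The kernel of $\Pi$ vanishes between different blocks and therefore satisfies
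$$|\Pi(x,x')|\le C/(L^dm),\tag{A.1}$$
with $C$ independent of $L$.

Suppose $\Pi u=0$. Subtracting a polynomial on each block and using (1) gives
$$\Psi[u,u]=\sup_{\|g\|_{\mathcal H}\le1}\Big|\int ug\,d\mu\Big|^2\le CL^dm\,\ell^{2\nu}\|u\|_\mu^2=C_L\|u\|_\mu^2 .$$
Also $\Gamma[u,u]\le\|u\|_\mu^2$.

Let $E_s$ be ${\rm fl}(sA)-sA$, with the $i$th diagonal entry replaced by zero whenever $\gamma_i\ge\delta$. Each removed entry is $O(\gamma_i)$, and each retained diagonal entry has $A_{ii}=1+O(\delta)$. Admissibility gives
$$E_s[u,u]\ge-C_L\|u\|_\mu^2\qquad\text{whenever }\Pi u=0\text{ and } 1\le s\le2.\tag{A.2}$$

**Lemma A.2.** *Let $B_1,B_2\subset G$. Suppose that their diameters, and the difference between their distance and $r_*$, are below a small constant. Suppose also that real functions $\alpha,\beta$ satisfy*
$$|\Psi(x,y)-\alpha(x)-\beta(y)|\le\varepsilon_0\delta\qquad\text{on }B_1\times B_2,$$
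*where $\varepsilon_0$ is a small constant. Then $\mu(B_1)\mu(B_2)\le C\delta^{-2}$.*

*Proof.* Fix a closed subinterval of $[1,2]$ on which neither $s$ nor $s\varphi(r_*)$ is a power of two. On it, entries near $\varphi(r_*)$ are rounded with one spacing $\Delta\asymp\delta$, and entries near $1$ with one spacing $\Delta'\asymp\delta$. Let $w$ be a smooth probability density supported there. The function $W(\xi)=\int w(s)e(s\xi)\,ds$ decreases rapidly.

Put $m_j=\mu(B_j)$, assumed positive, and define
$$u_s=m_1^{-1/2}(1-\Pi)\big[1_{B_1}e(s\alpha/\Delta)\big],\qquad v_s=m_2^{-1/2}(1-\Pi)\big[1_{B_2}e(-s\beta/\Delta)\big].$$
Both have norm at most one. Let $\vartheta_x$ be the unit mass at $x$ minus the measure $\Pi(x,\cdot)\mu$. By (A.1), its total variation is bounded. By (2),
$$\int E_s[u_s,v_s]\,w(s)\,ds=\frac{\Delta}{\sqrt{m_1m_2}}\sum_{l\ne0}c_l\int_{B_1}\!\int_{B_2}T_l(x,y)\,d\mu(y)\,d\mu(x),$$
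where
$$T_l(x,y)=\iint W\Big(\frac{l\Psi(x',y')-\alpha(x)-\beta(y)}{\Delta}\Big)\,d\vartheta_x(x')\,d\vartheta_y(y').$$

For $l\ne1$, the argument of $W$ has modulus at least $c|l|/\delta$. Hence $\sum_{l\ne1}|c_lT_l|=O(\delta^K)$ for every $K$.

In $T_1$, the two unit masses contribute $1+O(\varepsilon_0)$. To bound the other three terms, fix $y'$. Confining $\Psi(x',y')$ to an interval of length $\Delta$ confines $x'$ to a spherical shell of thickness $O(\delta)$. Such a shell meets $O(L^{d-1})$ cubes of a block. Sum over these intervals, using the decay of $W$ and (A.1). The integral against $\Pi(x,\cdot)\mu$ is then $O(1/L)$, and the same holds with the variables exchanged.

Thus $T_1=1+O(\varepsilon_0+1/L)$, and the averaged cross term has modulus at least $c\delta\sqrt{m_1m_2}$.

Now expand the average of $E_s[u_s,u_s]$ in the same way. The arguments of $W$ have the form $lA_{ij}/\Delta'+\{\alpha(x)-\alpha(\tilde x)\}/\Delta$. Here $A_{ij}$ is near $1$ and $\alpha$ has small oscillation, so each argument has modulus at least $c|l|/\delta$. Since $h\ge\delta^{1/2}$, the total mass of $\mu$ is at most a fixed power of $1/\delta$. This average is therefore $O(1)$, and so is that of $E_s[v_s,v_s]$.

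Apply (A.2) to $u_s+\zeta v_s$ and average over $s$. Choose the constant $\zeta$, of modulus one, to make the averaged cross term negative. The result is $\delta\sqrt{m_1m_2}\le C$. ∎

**Lemma A.3.** *Let $\delta^{1/3}\le a_0\le a$, with $a$ small. If $Q_1,Q_2\subset G$ have diameter $O(a_0)$ and lie at distance $r_*+O(a)$, then*
$$\sqrt{\mu(Q_1)\mu(Q_2)}\le Ca_0^d\,a^{1/2}\delta^{-1-d/2}.$$

*Proof.* Rotate coordinates so that $y-x=r_*e_1+O(a)$ on $Q_1\times Q_2$. Since $\varphi''(r_*)=0$, the first row and column of the Hessian of $\Phi$ are $O(a)$ there. Its other entries are bounded.

Cover each $Q_j$ by $O(a_0^da^{1/2}\delta^{-d/2})$ boxes, each with first side $c(\delta/a)^{1/2}$ and other sides $c\delta^{1/2}$. On a pair of boxes with base points $x_0,y_0$,
$$|\Psi(x,y)-\Psi(x,y_0)-\Psi(x_0,y)+\Psi(x_0,y_0)|\le Cc^2\delta .$$
Take $c$ small, and apply Lemma A.2 to the heaviest piece of each $Q_j$. ∎

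**Part 1.** Let $a=\max(h,\delta^{1/3})$. Outside a set of $x\in\Omega$ of measure $O(1-|G|+a)$, at least half of the cube of side $a$ centered at $x$ lies in $G$. Because $r_*<1$, there are two such centers at distance $r_*$. The $h$-cubes of $G$ that meet either of the two cubes have total mass at least $cIa^d$. Lemma A.3 with $a_0=a$ gives part 1.

**Part 2.** By part 1, we may assume $h\ge\delta^{1/3}$. Divide each square of $G$ into equal cells of side $a_0\in[\delta^{1/3},2\delta^{1/3}]$. Let $D(x)$ be the mass of the cell containing $x$, divided by $c_0Ia_0^2$. Then $D$ has mean one on each square. Put $M=\varepsilon_1h^{-1/2}$, where $\varepsilon_1$ is a small constant. Call a square *dense* if $D>M$ somewhere on it.

Suppose two dense squares contain points at distance $r_*$. Apply Lemma A.3 to their heaviest cells, with $a=h$. This gives $IM\le Ch^{1/2}\delta^{-2}$, so $I\le Ch\delta^{-2}$.

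Otherwise, let $F$ be the union of the squares of $G$ that are not dense. Define
$$J(g_1,g_2)=\iint g_1(x)\,g_2(x+r_*v)\,dx\,dv,$$
with $v$ uniformly distributed on the unit circle. Every equilateral triangle of side $r_*$ with vertices in $G$ has at least two vertices in $F$. In each orientation, the translates of the triangle that fit in $\Omega$ have measure at least $(1-r_*)^2$. Hence
$$3J(1_F,1_F)\ge(1-r_*)^2-3(1-|G|)\ge c .$$

The function $g=(D-1)1_F$ has mean zero on each square, and $\|g\|_2^2\le M$. Poincaré's inequality gives $\|g\|_{H^{-1}}\le Ch\|g\|_2$. By interpolation,
$$\|g\|^2_{H^{-1/4}}\le Ch^{1/2}M=C\varepsilon_1 .$$
The Fourier transform of the uniform measure on a circle is $O((1+|\omega|)^{-1/2})$, so $J$ is a bounded bilinear form on $H^{-1/4}$. For small $\varepsilon_1$, it follows that $J(D1_F,D1_F)\ge c$.

Some points $x,y$ at distance $r_*$ therefore have $D(x)D(y)\ge c$. Lemma A.3, applied to their cells with $a=a_0$, gives $I\le C\delta^{-11/6}$.

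**Part 3.** The mean-zero periodic primitive of $b$ equals $1/24-u^2/2$ on $[-1/2,1/2]$, and its own mean-zero primitive vanishes at the integers. The floating point spacing is $\delta$ below $1$ and $2\delta$ above $1$. For smooth $\chi$ supported in $(1/2,2)$, two integrations by parts on each side of $1$ give
$$\int\chi(y)\{{\rm fl}(y)-y\}\,dy=-\frac{\delta^2}{8}\chi(1)+O(\delta^3\|\chi''\|_1).\tag{A.4}$$

Fix $r_1\in(0,1/2)$ with $\varphi(r_1)>1/2$, and let $r=r_1+O(\ell)$ be a multiple of $\ell$. A *plate* is an array of blocks that is one block thick in the first coordinate and $\lceil\varepsilon_2\ell^{-1/2}\rceil$ blocks wide in the others. Here $\varepsilon_2$ is a small constant.

Tile all but a small part of $\Omega$ by plates. Since $|G|$ is near one, there are two plates, differing by the translation $re_1$, each of which lies at least half in $G$. Their masses satisfy $m_1\asymp m_2\asymp I\ell^{(d+1)/2}$.

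Let $\xi,\xi'\in[0,1]$ be the rescaled first coordinates of points $x,y$ in the two plates. With $\beta_1=(1/\varphi)'(r_1)>0$,
$$1/\Psi(x,y)=1/\varphi(r)+\beta_1\ell\,\{\xi'-\xi+O(\varepsilon_2^2+\ell)\}.$$
Let $q$ be the Legendre polynomial of degree $\lceil\nu+d/2\rceil$ on $[0,1]$. Fix a smooth probability density $w_0$ supported so close to zero that
$$c_*=\int_0^1\!\!\int_0^1 q(\xi)q(\xi')w_0(\xi'-\xi)\,d\xi\,d\xi'>0 .$$

Let $\bar E$ be the mean of $E_s$ when $s=1/\varphi(r)+\beta_1\ell U$ and $U$ has density $w_0$. By (A.4), the entries of $\bar E$ within a plate are $O(\delta^3\ell^{-2})$. The entries between the plates are
$$-\frac{\delta^2}{8\varphi(r_1)\beta_1\ell}\,\big\{w_0(\xi'-\xi)+O(\varepsilon_2^2+\ell+\delta/\ell)\big\}.$$

Let $u_0$ equal $q(\xi)$ on the first plate, $q(\xi')$ on the second, and zero elsewhere. Put $u=(1-\Pi)u_0$. Comparison with Lebesgue measure on each block gives $\|\Pi u_0\|_\infty=O(1/L)$, and then
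$$\bar E[u,u]=-\frac{\delta^2m_1m_2}{4\varphi(r_1)\beta_1\ell}\,\big\{c_*+O(1/L+\varepsilon_2^2+\ell+\delta/\ell)\big\}.$$
By (A.2), $m_1\le C\ell\delta^{-2}$. This is part 3.

**Part 4.** By part 1, we may assume $h\ge\delta^{1/3}$. Let $h_X$ be the smallest interpoint distance. The nuggets are equal, so the weights can be taken equal within each cube. Every location in $G$ then has weight at least $cI\min(h_X,h)^d$. Choose two points of $G$ at distance $r_*$.

If $h_X\le c\delta^{1/3}$, enclose each point in a cube of side $\delta^{1/3}$ inside its $h$-cube. The bound on fill distance gives each of these cubes mass at least $cI\delta^{d/3}$. Lemma A.3 yields the claim.

Otherwise, apply Lemma A.2 to one location from each of the two $h$-cubes. This gives $I\le C\delta^{-1-d/3}\le C\delta^{-(3d+5)/6}$. ∎

### B. Proof of Theorem 5.1

Write $\widehat g(\omega)=\int g(z)e^{-i\omega\cdot z}dz$, and define
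$$R_s(z)=\{s^{-1}{\rm fl}(s\Phi(z))-\Phi(z)\}\,1\{|z|\le\sqrt d\}.$$
For $0<\eta<1$, let $R_s^\eta$ be $R_s$ set to zero on the shell $\big||z|-r_*\big|<\eta$.

**Lemma B.1.** *Uniformly in $s$ and $\omega$,*
$$|\widehat{R_s}(\omega)|\le C\delta^{1+d/2}\min(\delta^{-1},1+|\omega|)^{1/6}+C\delta^2(1+|\omega|)^{-(d-1)/2}.$$
*For $d\le2$, also $|\widehat{R_s^\eta}(\omega)|\le C\delta^{1+d/2}\eta^{-1/2}$.*

*Proof.* Each function is a sum of boundedly many terms $\Delta b(\Phi(z)/\Delta)1\{|z|\in\mathcal I\}$, where $\Delta\asymp\delta$ and $\mathcal I$ is an interval. By (2) and conjugation, it suffices to bound
$$F=\int_{|z|\in\mathcal I}e(\lambda\Phi(z))e^{-i\omega\cdot z}dz,\qquad\lambda=l/\Delta,\quad l\ge1 .$$

We use two standard facts (Stein, 1993, Chapter VIII).

- The Fourier transform of surface measure on the unit sphere, at radius $x$, is $\sum_\pm a_\pm(x)e^{\pm ix}$, where $|a_\pm^{(j)}(x)|\le C_j(1+x)^{-(d-1)/2-j}$.
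- If $|\phi^{(j)}|\ge T$ on an interval, with $j=2$ or $3$, then $|\int e^{i\phi}a|\le CT^{-1/j}(\|a\|_\infty+\|a'\|_1)$. This is van der Corput's lemma.

The region $|z|=O(\lambda^{-1/2})$ contributes $O(\lambda^{-d/2})$. Split the rest by a smooth dyadic partition of unity. For the piece with $|z|\asymp\varrho$, put $T=\lambda\varrho^2$ and $\xi=\varrho|\omega|$. In polar coordinates, this piece is $\varrho^d$ times a sum of two integrals over a subinterval of $[1/2,2]$, with phases
$$2\pi T\varphi_\varrho(r)\pm\xi r,\qquad\varphi_\varrho(r)=\{\varphi(\varrho r)-1\}/\varrho^2 .$$
The amplitudes and their derivatives are $O((1+\xi)^{-(d-1)/2})$. The derivatives of $\varphi_\varrho$ are uniformly bounded, and $|\varphi_\varrho'|\ge c$.

Suppose first that $\xi/T$ lies outside a suitable fixed interval $[c,C]$, so that the phases have derivative at least $c(T+\xi)$ in modulus. Integration by parts bounds a piece that contains no endpoint of $\mathcal I$ by $C\varrho^dT^{-d}$. These bounds sum to $O(\lambda^{-d/2})$. Boundedly many pieces contain an endpoint, and each is
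$$O\big(\varrho^dT^{-1}(1+\xi)^{-(d-1)/2}\big).$$
This is $O(\lambda^{-d/2})$ for $d\le2$, and $O(\lambda^{-1}(1+|\omega|)^{-(d-1)/2})$ for $d\ge3$.

Boundedly many pieces have $\xi\asymp T$. Away from $r_*$, van der Corput's lemma with $j=2$ gives $O(\lambda^{-d/2})$. Near $r_*$ we have $|\omega|\asymp\lambda$, and $j=3$ gives $O(\lambda^{-d/2+1/6})$. If $\mathcal I$ stays at distance $\eta$ from $r_*$, then $|\varphi''|\ge c\eta$, and $j=2$ gives $O(\lambda^{-d/2}\eta^{-1/2})$ instead.

Multiplying these bounds by $\Delta/l$ and summing over $l$ proves the lemma. ∎

We first treat a continuous design with density $\rho^2$, and then discretize it. Let $K$ and $R$ denote convolution with $\Phi$ and $R_s$. For any $t\in[h^{2\nu+d}/2,\,2h^{2\nu+d}]$, put
$$B=\rho(K+R)\rho+t,\qquad u=B^{-1}(\rho f),\qquad f^\circ=(K+R)(\rho u).$$
We show that, uniformly in $s$ and $t$,
$$B\succeq t/2,\qquad\mathbb E\|f-f^\circ\|^2_{L_2(\Omega)}\le Ch^{2\nu}.\tag{B.1}$$
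The same arguments apply with $R=0$.

**Uniform density.** Take $\rho=1_\Omega$, and let $K_\Omega=\rho K\rho$. Since $\widehat\Phi(\omega)\asymp(1+|\omega|)^{-2\nu-d}$,
$$t+\widehat\Phi(\omega)\ge ch^{2\nu+d}\{h(1+|\omega|)\}^{-(d-1)/2}.$$
Under the hypothesis of (a), Lemma B.1 therefore gives $|\widehat{R_s}|\le(t+\widehat\Phi)/2$. Hence $B\succeq(K_\Omega+t)/2$.

On $\Omega$ we have $f-f^\circ=tu$. By (1), the eigenvalues of $K_\Omega$ satisfy $\lambda_j\le Cj^{-(2\nu+d)/d}$. Consequently
$$\mathbb E\|tu\|_2^2=t^2{\rm tr}(K_\Omega B^{-2})\le2t\,{\rm tr}(K_\Omega B^{-1})\le4\sum_j\frac{t\lambda_j}{t+\lambda_j}\le Ch^{2\nu}.$$

**Clustered density.** Let $\rho_0$ be a smooth product function that is positive on $(0,1)^d$, vanishes elsewhere, and has $\|\rho_0\|_2=1$. Put $P=(h/\eta)^d$, and let $\rho(x)=P^{1/2}\rho_0((x-z)/\eta)$ on the cluster at $z$.

Define $\|v\|_\eta^2=\|v\|_2^2+\eta^2\|\nabla v\|_2^2$. Multiplication by $\rho$ has norm $O(P^{1/2})$, both for this norm and on $L_2$. By (4), $\rho R\rho$ is unchanged when $R_s$ is replaced by $R_s^\eta$. Lemma B.1 and the hypothesis of (b) then bound both operator norms of $\rho R\rho$ by $t/2$.

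Thus $Z=t+\rho R\rho$ satisfies $t/2\preceq Z\preceq3t/2$, and $Z^{-1}$ has norm at most $2/t$ in both spaces. In particular, $B\succeq t/2$.

Write $v=f-K(\rho u)$, so that
$$f-f^\circ=v-R(\rho u),\qquad u=Z^{-1}(\rho v).$$
Let $S:\mathcal H\to L_2$ be multiplication by $\rho$. On $\mathcal H$, the map $f\mapsto v$ is $V=(1+S^*Z^{-1}S)^{-1}$, and $0\preceq V\preceq1$. If $\psi\in\mathcal H$ represents a point value or a first derivative, then
$$\mathbb E\,\psi(v)^2=\|V\psi\|_{\mathcal H}^2\le\langle\psi,V\psi\rangle\le\sup\Big\{\psi(g)^2:\ \|g\|_{\mathcal H}^2+\tfrac{2}{3t}\|\rho g\|_2^2\le1\Big\}.$$

Each $x\in\Omega$ lies in a cube of side $O(h)$ that contains an array of clusters with $\lceil\nu+d/2\rceil$ clusters along each axis. Taking the same offset in every cluster gives a tensor grid of spacing $h$. Polynomial interpolation on that grid, together with (1) and averaging over the offset, gives
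$$|g(x)|+h|\nabla g(x)|\le C\big(h^\nu\|g\|_{\mathcal H}+h^{-d/2}\|\rho g\|_2\big).$$
It follows that $\mathbb E\{v(x)^2+h^2|\nabla v(x)|^2\}\le Ch^{2\nu}$ on $\Omega$. Hence
$$\mathbb E\|\rho u\|_\eta^2\le C(P/t)^2h^{2\nu}.$$

A prediction point can be at distance $r_*$ from a cluster, so the term $R(\rho u)$ requires the first bound of Lemma B.1. For $d\le 2$, that bound gives
$$|\widehat{R_s}(\omega)|\le C\delta^{1+d/2}\eta^{-1/2}(1+\eta|\omega|)\le C(t/P)(1+\eta|\omega|).$$
Therefore $\mathbb E\|R(\rho u)\|_2^2\le Ch^{2\nu}$, which completes the proof of (B.1).

**Discretization.** Fix $\delta$ and $h$. In both cases $\rho^2dx$ is a product measure, with total mass $m_0$, say. Cut each marginal into intervals of equal mass and take their medians. This gives $n$ cells and a tensor grid $X$, which is regular in case (a). Let $\pi_n$ send each cell to its grid point. Then $\pi_nx\to x$ almost everywhere with respect to $\rho^2dx$.

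Take one run at each point, with nugget $\gamma=nh^{2\nu+d}/m_0$. This exceeds $\sup\tau^2$ for large $n$.

On functions that are constant on cells, the matrix $(m_0/n)s^{-1}{\rm fl}(sA)$ acts as $t_n$ plus the integral operator on $L_2(\rho^2dx)$ with kernel $s^{-1}{\rm fl}(s\Psi(\pi_nx,\pi_ny))$. Here $t_n=h^{2\nu+d}(1+O(\delta))$ accounts for the rounding of the diagonal.

Take any sequence $s_n\in[1,2]$, and pass to a subsequence along which $s_n$ and $t_n$ converge. Level sets of $\Phi$ have measure zero, so the kernels converge boundedly almost everywhere. The operators therefore converge in Hilbert–Schmidt norm, and so do the operators used for prediction. Also $f\circ\pi_n\to f$ in mean square.

By (B.1), the scaled matrices eventually exceed $t_n/4$, and the noise-free emulators converge to $f^\circ$ in mean square. The noise adds variance $O(n^{-1}t_n^{-2})$, which tends to zero.

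The sequence $s_n$ was arbitrary. For large $n$ the design is therefore admissible, and $\sup_s\mathbb E\|f-\tilde f_s\|^2_{L_2(\Omega)}\le Ch^{2\nu}$. The case $R=0$ gives $\mathcal N\le Ch^{2\nu}$. The triangle inequality now bounds $\mathcal E$. ∎

### C. Proof of Theorem 3.1

Put $h_0=\delta^{\kappa_0/(2\nu)}$ and $h_1=\delta^{4/(4\nu+d+1)}$. Since $\nu>1$, we have $h_0/\delta^{1/2}\to\infty$.

For the upper bounds, apply Theorem 5.1(a) with $h$ a large multiple of $\max(h_0,h_1)$. This maximum is $h_0$ when $d\le2$. Apply Theorem 5.1(b) with $h\asymp\delta^{3/(4\nu+3)}$ for $d=1$, and with $h\asymp\delta^{2/(2\nu+5)}$ for $d=2$.

For the lower bounds, each row below gives a value $h_\delta\ge h_0$ at which the indicated part of Theorem 4.1 holds with equality for $C=1$.

| Case | $h_\delta$ | Part |
|---|---|---|
| $d=1,\ \nu\le3/2$ | $h_0$ | 1 |
| $d=1,\ \nu\ge3/2$ | $\delta^{3/(4\nu+3)}$ | 1 |
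| $d=2,\ \nu\le9/2$ | $h_0$ | 2 |
| $d=2,\ \nu\ge9/2$ | $\delta^{2/(2\nu+3)}$ | 2 |
| $d\ge3,\ h_0\ge h_1$ | $h_0$ | 1 |
| $d\ge3,\ h_1\ge h_0$ | $h_1$ | 3 |
| space-filling | $h_0$ | 4 |

The fifth row uses the fact that $h_0\ge h_1$ implies $h_0\le\delta^{(3d-7)/(3d-3)}\le\delta^{1/3}$.

Choose $h\in[c'h_\delta/2,\,c'h_\delta]$ with $1/(Lh)$ an integer. For a small constant $c'$, the indicated inequality fails. Every admissible design in the relevant class therefore has $\mathcal N>\varepsilon h^{2\nu}\ge ch_\delta^{2\nu}$. ∎

### D. Proof of Proposition 3.1

We have $\lambda_{\max}(A)\ge n\varphi(\sqrt d)$, so $\lambda_{\min}(A)\ge c\delta n$. Apply Lemma A.1 with $\gamma_i'=c\delta n$. The cubes that are not light have total volume at most $Ch^{2\nu+d}/\delta$. This is below $1/2$ when $h^{2\nu+d}$ is a small multiple of $\delta$. ∎
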